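\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Obs}{\mathit{Obs}}

\title{Combining Causal Models by Their Observations:\\
A Short Proof of the Least-Upper-Bound Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experts who study different parts of a system may arrive at different
causal models of it. \citet{FH18} defined a way of combining such models,
and proved that the combination of two compatible models is their unique
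least upper bound exactly when it can explain both. We give a short proof
of this theorem. We replace each model by the set of experimental outcomes
that it reports. The case analysis in the original proof then reduces to
the fact that two sets that contain each other are equal. The same
description shows that an upper bound is least exactly when it reports no
new outcomes. It follows that a conjecture of Friedenberg and Halpern holds
for compatible models, although not for arbitrary ones.
\end{abstract}

\section{Introduction}

Suppose that two experts each hand a decision-maker a causal model. The
models may differ simply because one expert tested a factor that the other
ignored. The decision-maker would like a single model that accounts for
what both experts have seen and is committed to nothing further.

There are several approaches to merging causal models. \citet{BDL14} showed
that no aggregation rule meets all of a list of natural requirements.
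\citet{ACH18} merge models that agree on the variables they share but
differ in their level of detail. More recently, \citet{ED26} described the
merging of causal Bayesian networks along a common submodel as a pushout.

Our starting point is the work of \citet{FH18} (FH from now on). In their
models, each variable comes with the set of variables that the expert
examined as possible causes. FH compare models by a \emph{can-explain}
relation, and combine two models by taking each variable from the model
that can explain the other. Their main theorem (Theorem~3.10 of the arXiv
version, whose numbering we use) says that the combination is the unique
least upper bound of the two models iff it is an upper bound at all. Theirs
is the only proof of which we are aware. Most of its work lies in an
antisymmetry result, their Proposition~3.4, which is proved by going
through the ways in which two models might treat a variable and comparing
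its parents in the two.

In this paper, we avoid that comparison. Call the outcome of an experiment
that fixes all the examined causes of a variable an \emph{observation}.
A two-line computation shows that a model can be recovered from its
observations. When two experts have examined the same causes, the
can-explain relation is inclusion between sets of observations, and so its
antisymmetry is that of set inclusion. Recovering structural equations from
the outcomes of interventions is a standard device; it is used, for
example, in the completeness proofs of \citet{H00}. FH themselves speak
informally of an expert's observations when motivating their definitions.
Our contribution is to make these the objects with which the proof works.

Section~\ref{sec:models} recalls the models and defines their observations.
Section~\ref{sec:combine} proves the theorem, assuming no result from FH or
elsewhere. Section~\ref{sec:exist}, which is not needed for that proof,
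deals with FH's conjecture on the existence of least upper bounds. We
conclude in Section~\ref{sec:conclusion}.

\section{Causal Models with Focus and Their Observations}
\label{sec:models}

We use the framework of FH, which extends that of \citet{HP05}. A
\emph{causal model with focus} (or just \emph{model}) has disjoint, finite,
nonempty sets $\U$ and $\V$ of \emph{exogenous} and \emph{endogenous}
variables. For each variable $C$, it specifies
\begin{itemize}
\item a finite \emph{range} $\R(C)$, with $|\R(C)|>1$;
\item a \emph{focus set} $\G(C)\subseteq(\U\cup\V)-\{C\}$; and
\item a \emph{rule}, which is either the declaration that $C$ is exogenous
or, if $C$ is endogenous, a structural equation $F_C$ mapping each setting
$\vec x$ of $\G(C)$ to a value in $\R(C)$.\footnote{FH let $F_C$ take all
the other variables as arguments, and require that the \emph{parents} of
$C$, the arguments that can change its value, lie in $\G(C)$. This is the
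same thing, since the remaining arguments can be changed one at a time
without effect.}
\end{itemize}
As in FH, the dependencies among the variables must be acyclic. Thus a
\emph{context} $\vec u$, that is, a setting of $\U$, determines the value
of every variable. We write $\G^M(C)$, or $\G_i(C)$ if the model is $M_i$,
when the model needs to be named, and do the same with other notation.

We write $(M,\vec u)\models[\vec X\gets\vec x](C=c)$ if $C$ gets the value
$c$ in context $\vec u$ when the variables $\vec X$ are forced to take the
values $\vec x$. Forcing an endogenous variable replaces its equation by a
constant; forcing an exogenous variable overwrites its value in $\vec u$.
The variable $C$ may be of either kind, as it is in FH's use of the
can-explain relation.

\begin{definition}
A formula is \emph{possible in $M$} if it is true in some context of $M$.
An \emph{observation of $M$ about $C$} is a formula of the form
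$[\G^M(C)\gets\vec x](C=c)$ that is possible in $M$. Let $\Obs^M(C)$ be the
set of these formulas.
\end{definition}

An empty focus set has one setting, the empty one, so $\Obs^M(C)$ is never
empty. We need just one fact about observations.

\begin{lemma}\label{lem:rule}
Suppose that two models agree on $\G(C)$ and on the ranges of $C$ and the
variables in $\G(C)$. Then they have the same observations about $C$ iff
they have the same rule for $C$.
\end{lemma}

\begin{proof}
The intervention $\G(C)\gets\vec x$ leaves an exogenous $C$ to be chosen by
the context, and fixes all the arguments of the equation for an endogenous
$C$. Hence
\[
\bigl\{c : [\G(C)\gets\vec x](C=c)\in\Obs(C)\bigr\}=
\begin{cases}
\R(C) & \text{if $C$ is exogenous,}\\
\{F_C(\vec x)\} & \text{if $C$ is endogenous.}
\end{cases}
\]
So the rule determines the observations and, as $\R(C)$ is not a singleton,
the observations determine the rule.
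\end{proof}

\section{Combining Causal Models}
\label{sec:combine}

In this section, we state FH's definitions in terms of observations and
prove their theorem.

\subsection{Explanation and combination}

\begin{definition}\label{dfn:explain}
$N$ \emph{can explain} $M$ with respect to a variable $C$ of both models,
written $N\succeq_C M$, if
\begin{itemize}
\item[(a)] $\R^M(C)=\R^N(C)$,
\item[(b)] $\G^M(C)\subseteq\G^N(C)$, and
\item[(c)] every formula in $\Obs^M(C)$ is possible in $N$.
\end{itemize}
$N$ \emph{dominates} $M$, written $N\succeq M$, if every variable $C$ of
$M$ is a variable of $N$ and satisfies $N\succeq_C M$.
\end{definition}

FH phrase (c) with explicit quantifiers: for each context of $M$ and each
intervention on $\G^M(C)$, some context of $N$ gives $C$ the same value
under the same intervention. Our wording just abbreviates theirs. If the
two focus sets are equal, then the formulas in (c) have the form of
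observations of $N$, so
\begin{equation}\label{eq:incl}
N\succeq_C M \ \text{ and }\ \G^M(C)=\G^N(C)
\quad\text{imply}\quad \Obs^M(C)\subseteq\Obs^N(C).
\end{equation}

\begin{definition}\label{dfn:combine}
$M_1$ and $M_2$ are \emph{compatible} if $M_1\succeq_C M_2$ or
$M_2\succeq_C M_1$ for each variable $C$ that they share. Their
\emph{combination} $M_1\oplus' M_2$ then consists of the variables that
occur in either model. It copies the range, focus set, and rule for $C$
from a model $M_i$ such that either $C$ occurs only in $M_i$ or
$M_i\succeq_C M_{3-i}$.
\end{definition}

By (a), compatible models agree on the ranges of all shared variables, so
the copied equations make sense. If both choices of $i$ are allowed, either
may be used. (They give the same focus set by (b), and hence the same rule
by (\ref{eq:incl}) and Lemma~\ref{lem:rule}.)

\subsection{The least-upper-bound theorem}

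An \emph{upper bound} of a set of models is a model that dominates each of
them. It is \emph{least} if every upper bound dominates it. (We do not
assume that $\succeq$ is transitive.) The combination may fail to be a
model, for instance because it has a cycle. Since domination is a relation
between models, both statements in the theorem are false in that case.

\begin{theorem}[FH]\label{thm:main}
For compatible models $M_1$ and $M_2$, the following are equivalent:
\begin{itemize}
\item[(i)] $M_1\oplus' M_2$ dominates both $M_1$ and $M_2$;
\item[(ii)] $M_1\oplus' M_2$ is the unique least upper bound of
$\{M_1,M_2\}$.
\end{itemize}
\end{theorem}

\begin{proof}
By definition, (ii) implies (i). Assume (i), write $M=M_1\oplus' M_2$, and
let $N$ be any upper bound. Each variable $C$ of $M$ is copied from some
$M_i$, so $M$ and $M_i$ have the same range, focus set, and, by
Lemma~\ref{lem:rule}, observations for $C$. Thus $N\succeq_C M$ says
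exactly what $N\succeq_C M_i$ says. Hence $N\succeq M$, and $M$ is least.

If $N$ is also least, then $M\succeq N$ as well. So $M$ and $N$ have the
same variables, the same ranges by (a), the same focus sets by (b), and the
same observations by (\ref{eq:incl}). By Lemma~\ref{lem:rule}, $N=M$.
\end{proof}

The first paragraph of this proof is FH's argument for leastness, without
the need to carry a witnessing context from model to model. The main saving
is in the second. There FH appeal to their Proposition~3.4, whose proof has
four cases: $C$ is exogenous in just one model, exogenous in both,
endogenous in both with the same parents, or endogenous in both with
different parents. The first case is refuted by constructing a pair of
contexts, and the last by constructing a pair of interventions. The two
facts displayed in Lemma~\ref{lem:rule} already appear in FH's treatment of
the first case. Read as a description of $\Obs(C)$, they do the work of all
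four, and parents never have to be compared.

Condition (i) does not follow from compatibility, as the following version
of FH's Example~3.8 shows.

\begin{example}\label{ex:xor}
Let all ranges be $\{0,1\}$. In $M_1$, the variables $A$ and $B$ are
exogenous and $C=A\ \mathsf{XOR}\ B$. In $M_2$, the variables $C$ and $D$
are exogenous, $A=D$, and $B=D$. Each focus set is the set of parents. Then
$M_1\succeq_C M_2$, $M_2\succeq_A M_1$, and $M_2\succeq_B M_1$, so the
combination has all three equations. It gives $C$ the value $0$ in every
context, and therefore cannot explain $M_2$'s observation $C=1$.
\hfill$\square$
\end{example}

\section{Existence of Least Upper Bounds}
\label{sec:exist}

When the combination is not an upper bound, could some other model be a
least upper bound? FH write $M_1\oplus M_2$ for the combination when it is
an upper bound, and leave $M_1\oplus M_2$ undefined otherwise. They
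conjecture that there is no least upper bound when it is undefined. To
settle this, we characterize the least upper bounds of an arbitrary set of
models.

\begin{theorem}\label{thm:char}
An upper bound $N$ of a set $\M$ of models is least iff every observation
of $N$ is an observation of some model in $\M$.
\end{theorem}

\begin{proof}
Suppose that the condition holds. Let $K$ be an upper bound and let $C$ be
a variable of $N$. Each formula in the nonempty set $\Obs^N(C)$ is an
observation of some $M\in\M$, and so is possible in $K$. For such an $M$,
we have $\G^N(C)=\G^M(C)\subseteq\G^K(C)$ and $\R^N(C)=\R^M(C)=\R^K(C)$.
Thus $K\succeq N$.

Conversely, suppose that $\psi=[\vec X\gets\vec x^*](C=c^*)$ is an
observation of $N$ but of no model in $\M$. We construct an upper bound $K$
in which $\psi$ is not possible; such a $K$ does not dominate $N$. Start
with the variables, ranges, and focus sets of $N$. Add a new variable $D$,
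with range $\R^N(C)$ and empty focus set, and put $D$ in the focus set of
$C$. Make every variable other than $C$ exogenous. Choose a value
$c'\ne c^*$ of $C$, and let
\[
F_C(\vec x,d)=
\begin{cases}
c' & \text{if } (\vec x,d)=(\vec x^*,c^*),\\
d & \text{otherwise.}
\end{cases}
\]
This defines an acyclic model $K$ in which $\psi$ is not possible.

It remains to check that $K\succeq M$ for each $M\in\M$. Conditions (a) and
(b) are inherited from $N$. An observation of $M$ about a variable other
than $C$ is possible in $K$, since that variable is exogenous in $K$. So
consider an observation $[\vec Y\gets\vec y](C=c)$ of $M$, where
$\vec Y\subseteq\vec X$ by (b). We can extend $\vec y$ to a setting
$\vec x$ of $\vec X$ with $(\vec x,c)\ne(\vec x^*,c^*)$. If
$\vec Y=\vec X$, this holds because the observation is not $\psi$;
otherwise, we make $\vec x$ differ from $\vec x^*$ on a variable outside
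$\vec Y$. The observation is then true in any context of $K$ in which
$\vec X=\vec x$ and $D=c$.
\end{proof}

\begin{corollary}\label{cor:conj}
If compatible models $M_1$ and $M_2$ have a least upper bound $N$, then
$N=M_1\oplus' M_2$. In particular, $M_1\oplus M_2$ is defined.
\end{corollary}

\begin{proof}
As an upper bound, $N$ has all the variables of $M_1$ and $M_2$, with the
same ranges. By Theorem~\ref{thm:char}, it has no others. Fix a variable
$C$, and suppose without loss of generality that the combination copies $C$
from $M_1$. By Theorem~\ref{thm:char}, each $\psi\in\Obs^N(C)$ lies in some
$\Obs_j(C)$, and then $\G^N(C)=\G_j(C)$. Since
$N\succeq_C M_1\succeq_C M_j$, condition (b) makes $\G_1(C)$ equal to this
set too. Now (\ref{eq:incl}) gives
\[
\psi\in\Obs_j(C)\subseteq\Obs_1(C)\subseteq\Obs^N(C).
\]
As $\psi$ was arbitrary, $\Obs^N(C)=\Obs_1(C)$. By Lemma~\ref{lem:rule},
$N$ has $M_1$'s rule for $C$.
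\end{proof}

This proves the conjecture for models that are compatible in the sense of
Definition~\ref{dfn:combine}, which is the setting in which FH raise it. It
does not extend to all pairs of models.\footnote{A passage that is
commented out in the arXiv source of FH anticipates that incompatible
models can have a least upper bound.}

\begin{example}
Consider models with binary variables $U$, $E$, and $C$, in which all focus
sets are empty, $U$ is exogenous, and the equation for $E$ is $E=0$. Let
$M_1$ have the equation $C=0$, let $M_2$ have the equation $C=1$, and let
$C$ be exogenous in $N$. Neither of $M_1$ and $M_2$ can explain the other
with respect to $C$, so $M_1\oplus M_2$ is undefined. But $N$ dominates
both, and each of its observations is an observation of one of them. By
Theorem~\ref{thm:char}, $N$ is a least upper bound.
\hfill$\square$
\end{example}

\section{Conclusion}
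\label{sec:conclusion}

A causal model with focus is determined by its observations, and the
combination of two models makes only observations that one of them has
already made. The second fact makes the combination least whenever it is an
upper bound, and the first makes it unique. Theorem~\ref{thm:char} shows
that every least upper bound arises for the same reason: it explains
everything that the experts report, and reports nothing that they do not.

\end{document}
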